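\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\K}{\mathbf{K}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{Short Proofs for the Fourier Analysis of Space-Time Multigrid with DG-SEM for Linear Advection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the main results of Versbach, Birken, Linders and Gassner on a space-time multigrid solver for the periodic one-dimensional advection equation. The discretization uses upwind finite volumes in space and a discontinuous Galerkin spectral element method of arbitrary degree $p$ in time. At every nonzero low frequency, the two-grid symbols for semi- and full-coarsening follow from a single identity. If the number of time slabs is divisible by four and the CFL number exceeds a $p$-dependent multiple of the number of spatial cells, the block Jacobi smoother has optimal damping parameter $1/2$ and smoothing factor $1/\sqrt2$. No Runge--Kutta or Pad\'e theory is needed.

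We also determine the limit of the two-grid factor for large CFL numbers on a fixed grid of this kind. With two smoothing steps damped by $1/2$ and the natural embedding as temporal prolongation, it is $1/2$ for $p=0$ and $1/4$ for all $p\ge1$. The first value confirms an earlier computation. The second is below the value $0.375$ computed there for $p=1$, which we do not reproduce.
\end{abstract}

\noindent\textbf{\textit{Keywords:}} Local Fourier Analysis, Space-Time Multigrid, DG-SEM, Linear Advection\\
\textbf{\textit{Mathematics Subject Classification 2020:}} 65M55, 65M22, 65M60, 65T99

\section{Introduction}

Space-time multigrid methods treat many time steps of an implicit scheme simultaneously. Their convergence is usually predicted by Local Fourier Analysis (LFA) \cite{Brandt}, which reduces the periodic iteration to small matrices called symbols. Gander and Neum\"uller carried this out for discontinuous Galerkin (DG) time stepping with a block Jacobi smoother, for a scalar equation in \cite{GN14} and for the heat equation in \cite{GN16}. Damping and coarsening for the heat equation were optimized further in \cite{CGP}.

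Versbach, Birken, Linders and Gassner \cite{VBLG} treated linear advection with a DG spectral element method (DG-SEM) in time. Their main theorems \cite[Theorems 4.9 and 4.10]{VBLG} give the two-grid symbol for two coarsening strategies. The derivation goes through eight lemmas on the individual operators, five of them quoted from \cite{GN16}. They then obtain the damping parameter $1/2$ and the smoothing factor $1/\sqrt2$ for large CFL numbers \cite[Section 5]{VBLG}, using the equivalence of DG-SEM with Lobatto IIIC and the Pad\'e form and L-stability of its stability function. The two-grid convergence factors are evaluated numerically.

Here we prove the symbol theorems and the smoothing result without any of these auxiliary results. We keep the coarse unknowns on the fine grid. Every factor of the two-grid operator is then a function of two shifts, except for multiplication by the indicator of the coarse grid, and this indicator is an average of two or four Fourier modes. Both symbol theorems follow at once (Theorem \ref{thm:symbol}). For the smoother it is enough that the time stepping preserves constants and that its mass matrix is invertible (Theorem \ref{thm:smooth}). The argument also shows how large the CFL number must be: a multiple of the number of spatial cells suffices.

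The devices we use are classical. The factorization of a grid transfer into a convolution and an injection is found in Hemker's work \cite{Hemker} and, with cutting matrices, in multigrid theory for block circulants \cite{DFFSS}. Letting the coarse operator act on the fine grid corresponds to the ``noble identities'' of multirate signal processing \cite{Vaid}. More general frameworks for symbols are developed in \cite{BMS,Rittich}. The rank-one structure of the smoother and the final minimization over the damping parameter are from \cite{GN14,GN16}, and the energy identity in Lemma \ref{lem:inv} is standard for summation-by-parts time stepping \cite{NL}. Our contribution is to combine these into a direct proof, and to compute the limit of the two-grid factor for every degree in the case of two smoothing steps.

Section \ref{sec:problem} sets up the scheme and the solver, and Section \ref{sec:prelim} contains the one lemma we need. The symbols are derived in Section \ref{sec:symbols} and the smoothing factor in Section \ref{sec:smooth}, which completes the new proof of the analytical results of \cite{VBLG}. Section \ref{sec:twogrid} is a supplement on the two-grid factors. Section \ref{sec:concl} concludes.

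\section{Problem Description}\label{sec:problem}

We consider $u_t+au_x=0$ with $a>0$, periodic in space and time. The uniform grid has $N_x$ cells and $N$ time slabs, with $N_x$ and $N$ even. The CFL number is $\mu=a\Delta t/\Delta x>0$.

\subsection{Discretization}

On each cell $j$ and slab $n$, the unknown $u(j,n)$ is a polynomial in the reference time $\tau\in[-1,1]$ of degree at most $p$. We identify the space $\mathbb P_p$ of such polynomials with $\mathbb C^{p+1}$ through the values at the Legendre--Gauss--Lobatto nodes (the midpoint if $p=0$). Let $\M$ be the diagonal matrix of the positive quadrature weights, scaled to have sum $1$. Define $\K$ and $\C$ by
\begin{align}\label{eq:KC}
\begin{split}
q^*\K v&=v(1)\bar q(1)-\int_{-1}^1 v\bar q'\,d\tau=v(-1)\bar q(-1)+\int_{-1}^1 v'\bar q\,d\tau,\\
q^*\C v&=v(1)\bar q(-1),\qquad\qquad q,v\in\mathbb P_p.
\end{split}
\end{align}
Since the quadrature is exact for degree $2p-1$, the matrices $\K$, $\C$ and $\Delta t\,\M$ are the matrices $\K_\tau$, $\C_\tau$ and $\M_\tau$ of \cite{VBLG}. With the periodic shifts
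\[
(Xu)(j,n)=u(j-1,n),\qquad (Tu)(j,n)=u(j,n-1),
\]
the space-time operator with upwind fluxes is
\[
L=A-T\C,\qquad A=\K+\mu(1-X)\M .
\]

\subsection{Multigrid Solver}

The block Jacobi smoother with damping parameter $\omega\in(0,1]$ has the iteration matrix
\[
S=I-\omega A^{-1}L=(1-\omega)I+\omega A^{-1}T\C .
\]

Semi-coarsening (index $s$) merges the slabs $n-1$ and $n$ for even $n$. Full-coarsening (index $f$) also merges the cells $j-1$ and $j$ for even $j$. We store each coarse unknown at the last fine index it covers, and put zero elsewhere. Let $\chi$ be the indicator of these positions: $n$ even for semi-coarsening, and $j,n$ both even for full-coarsening. A \emph{coarse function} is thus a grid function with $u=\chi u$.

In this notation the restriction of \cite{VBLG} is $\chi R$, and the prolongation and the rediscretized coarse operator are $P$ and $L_c$ applied to coarse functions, where
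\begin{align}\label{eq:ops}
\begin{aligned}
R^s&=T\R_1+\R_2, & R^f&=\tfrac12(1+X)R^s,\\
P^s&=T^{-1}\R_1^T+\R_2^T, & P^f&=(1+X^{-1})P^s,\\
L_c^s&=\K-T^2\C+2\mu(1-X)\M,\quad & L_c^f&=\K-T^2\C+\mu(1-X^2)\M .
\end{aligned}
\end{align}
The matrices $\R_1^T$ and $\R_2^T$ transfer a polynomial on a coarse slab to its two halves. They may be arbitrary until Section \ref{sec:twogrid}. We omit the indices $s,f$ in statements that hold for both strategies. With $\nu_1$ pre- and $\nu_2$ post-smoothing steps, the two-grid operator is
\begin{align}\label{eq:twogrid}
\mathcal M=S^{\nu_2}(I-Q)S^{\nu_1},\qquad Q=PL_c^{-1}\chi RL .
\end{align}

\section{Preliminaries}\label{sec:prelim}

\subsection{Solvability of the Local Problems}

\begin{lemma}\label{lem:inv}
Let $|w|\le1$, and let $\re z>0$ or $z=0$. Then $\K-w\C+z\M$ is singular only for $(z,w)=(0,1)$. Moreover, $\K^{-1}\C v$ is the constant polynomial $v(1)$.
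\end{lemma}

\begin{proof}
By \eqref{eq:KC}, $\re v^*\K v=\frac12(|v(1)|^2+|v(-1)|^2)\ge|v^*\C v|$. Hence
\[
\re v^*(\K-w\C+z\M)v\ge(\re z)\,v^*\M v,
\]
which settles the case $\re z>0$. If $(\K-w\C)v=0$, testing with $q=(1+\tau)v'$ gives $\int(1+\tau)|v'|^2\,d\tau=0$. So $v$ is constant, and testing with $q=1$ gives $(1-w)v=0$. Finally, \eqref{eq:KC} shows that $\K$ maps the constant $v(1)$ to $\C v$.
\end{proof}

\subsection{Notation for the Local Fourier Analysis}

The Fourier modes are $\varphi_\theta(j,n)=e^{\ii(j\theta_x+n\theta_t)}$, where $\theta=(\theta_x,\theta_t)\in\frac{2\pi}{N_x}\mathbb Z\times\frac{2\pi}{N}\mathbb Z$ is taken modulo $2\pi$ and represented in $(-\pi,\pi]^2$. A frequency is \emph{low} for semi-coarsening if $\theta_t\in(-\frac\pi2,\frac\pi2]$, and low for full-coarsening if both components lie in this interval. Otherwise it is \emph{high}. Put
\[
\Gamma^s=\{(0,0),(0,\pi)\},\qquad \Gamma^f=\{0,\pi\}^2 .
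\]
The \emph{harmonics} of $\theta$ are the four frequencies $\alpha\in\theta+\Gamma^f$. The space $\mathcal E(\theta)$ consists of the sums $\sum_\alpha\varphi_\alpha U_\alpha$ over the harmonics, with $U_\alpha\in\mathbb C^{p+1}$.

The shifts $X$ and $T$ multiply $\varphi_\theta$ by $e^{-\ii\theta_x}$ and $e^{-\ii\theta_t}$. Therefore each operator $F\in\{A,L,S,R,P,L_c\}$ satisfies
\begin{align}\label{eq:subst}
F(\varphi_\theta U)=\varphi_\theta\,\hat F(\theta)U,
\end{align}
where the \emph{symbol} $\hat F(\theta)$ is obtained by substituting $X=e^{-\ii\theta_x}$ and $T=e^{-\ii\theta_t}$ in the definition of $F$.

By Lemma \ref{lem:inv}, $\hat A(\theta)$ is always invertible, so $S$ is well defined, and $\hat L_c(\theta)$ is invertible for $\theta\notin\Gamma$. At $\theta=0$ the constants lie in the kernel of $\hat L_c$. As usual, and as in \cite{VBLG}, this singular frequency is excluded from the two-grid analysis.

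\section{Fourier Symbols}\label{sec:symbols}

\begin{theorem}[Fourier symbol of the two-grid operator]\label{thm:symbol}
Let $p,\nu_1,\nu_2\ge0$, $\mu>0$ and $0\ne\theta\in(-\frac\pi2,\frac\pi2]^2$. For both coarsening strategies, $\mathcal M$ is well defined on $\mathcal E(\theta)$ and maps this space into itself. It acts on the coefficients $(U_\alpha)$ by the matrix
\[
\widetilde{\mathcal M}(\theta)=\widetilde S^{\nu_2}(I-\widetilde Q)\widetilde S^{\nu_1},\qquad \widetilde S=\diag_\alpha\hat S(\alpha),
\]
where, for harmonics $\alpha,\beta$ of $\theta$,
\begin{align}\label{eq:Q}
\widetilde Q_{\alpha\beta}=
\begin{cases}
|\Gamma|^{-1}\hat P(\alpha)\hat L_c(\alpha)^{-1}\hat R(\beta)\hat L(\beta),&\alpha-\beta\in\Gamma,\\
0,&\text{otherwise.}
\end{cases}
\end{align}
\end{theorem}

\begin{proof}
The indicator of the even integers is $\frac12(1+e^{\ii\pi n})$. Hence $\chi=|\Gamma|^{-1}\sum_{\gamma\in\Gamma}\varphi_\gamma$, and
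\begin{align}\label{eq:alias}
\chi\varphi_\beta=\frac1{|\Gamma|}\sum_{\alpha\in\beta+\Gamma}\varphi_\alpha .
\end{align}
No harmonic of $\theta$ lies in $\Gamma$, so $L_c$ is invertible on $\mathcal E(\theta)$. It commutes with $\chi$, so its inverse on the coarse functions is the coarse grid solve. Applying the factors of $Q$ one after another, with \eqref{eq:alias} for $\chi$ and \eqref{eq:subst} for the others, gives
\[
Q(\varphi_\beta U)=\frac1{|\Gamma|}\sum_{\alpha\in\beta+\Gamma}\varphi_\alpha\,\hat P(\alpha)\hat L_c(\alpha)^{-1}\hat R(\beta)\hat L(\beta)U .
\]
This is \eqref{eq:Q}, and $S$ acts as $\widetilde S$ by \eqref{eq:subst}.
\end{proof}

To read this in the notation of \cite{VBLG}, observe that $\hat L_c(\alpha)$ depends only on the class $\alpha+\Gamma$. Thus \eqref{eq:Q} is the product
\[
\widetilde Q=\widetilde P\,\widetilde L_c^{-1}\,\widetilde R\,\diag_\beta\hat L(\beta).
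\]
Here $\widetilde L_c$ has one diagonal block per class, $\widetilde R$ has one block row per class with entries $\hat R(\beta)$ for $\beta$ in the class, and $\widetilde P$ has one block column per class with entries $\hat P(\alpha)/|\Gamma|$. There are two classes for semi-coarsening and one for full-coarsening. By \eqref{eq:ops},
\[
\hat R^s(\theta)=e^{-\ii\theta_t}\R_1+\R_2,\qquad \tfrac12\hat P^s(\theta)=\tfrac12\big(e^{\ii\theta_t}\R_1^T+\R_2^T\big),
\]
while $\hat R^f$ and $\frac14\hat P^f$ carry the further factors $\frac12(1+e^{-\ii\theta_x})$ and $\frac12(1+e^{\ii\theta_x})$, respectively. These are exactly the formulas of \cite[Theorems 4.9 and 4.10]{VBLG}.

\section{Smoothing Analysis}\label{sec:smooth}

The \emph{smoothing factor} $\varrho_S(\omega)$ is the maximum of the spectral radius of $\hat S(\theta)$ over the high frequencies of the grid. Let $m>0$ be the smallest diagonal entry of $\M$, let $\|\cdot\|$ be the spectral norm, and put
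\[
\sigma(\omega)=\sqrt{(1-\omega)^2+\omega^2},\qquad c_p=\frac{\|\K\|+1+\sqrt2}{4m}.
\]
The constant $c_p$ depends only on $p$.

\begin{theorem}[Optimal damping and smoothing factor]\label{thm:smooth}
Let $p\ge0$ and let $N$ be divisible by four. The following holds for both coarsening strategies.
\begin{enumerate}
\item[(i)] For each $\omega\in(0,1]$ we have $\varrho_S(\omega)\ge\sigma(\omega)$. If $\mu/N_x$ is large enough, depending on $p$ and $\omega$, then equality holds and $(0,-\frac\pi2)$ is a worst case frequency.
\item[(ii)] If $\mu\ge c_pN_x$, then $\omega=\frac12$ is the unique minimizer of $\varrho_S$, and $\varrho_S(\frac12)=1/\sqrt2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $z=\mu(1-e^{-\ii\theta_x})$. The matrix $(\K+z\M)^{-1}\C$ has rank one, so its eigenvalues are its trace $g(z)$ and $p$ zeros. The eigenvalues of $\hat S(\theta)$ are therefore
\[
\lambda=1-\omega+\omega e^{-\ii\theta_t}g(z)
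\]
and $p$ copies of $1-\omega$. Since $1-\omega<\sigma(\omega)$, only $\lambda$ matters.

If $\theta_x=0$, then $g(z)=1$ by Lemma \ref{lem:inv}, and a high frequency has $\cos\theta_t\le0$. Hence
\[
|\lambda|^2=\sigma(\omega)^2+2\omega(1-\omega)\cos\theta_t\le\sigma(\omega)^2,
\]
with equality at the high frequency $(0,-\frac\pi2)$.

If $\theta_x\ne0$, then $|z|=2\mu|\sin(\theta_x/2)|\ge4\mu/N_x$. As $\|\C\|=1$, we obtain
\begin{align}\label{eq:decay}
|g(z)|\le\|(\K+z\M)^{-1}\C\|\le\frac1{4m\mu/N_x-\|\K\|}
\end{align}
whenever the denominator is positive. For large $\mu/N_x$ it follows that $|\lambda|\le1-\omega+\omega|g(z)|\le\sigma(\omega)$. This proves (i).

For $\omega=\frac12$ the last inequality requires $|g(z)|\le\sqrt2-1$, which \eqref{eq:decay} gives for $\mu\ge c_pN_x$. Every other $\omega$ has $\varrho_S(\omega)\ge\sigma(\omega)>1/\sqrt2$. This proves (ii).
\end{proof}

The two hypotheses make explicit what is tacit in \cite{VBLG}. Divisibility by four ensures that the worst case frequency lies on the grid; the upper bounds hold for every even $N$. The CFL number really has to be large relative to $N_x$. For example, take $p=0$, $\omega=\frac12$, $\mu=N_x/2\pi$ and $\theta=(2\pi/N_x,-\frac\pi2)$. Then $g(z)=1/(1+z)$ and $z\to\ii$ as $N_x\to\infty$, so $|\lambda|\to\sqrt{5/8}>1/\sqrt2$ although $\mu\to\infty$.

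\section{Two-Grid Analysis}\label{sec:twogrid}

The \emph{two-grid factor} $\varrho_{\mathcal M}$ is the maximum of the spectral radius of $\widetilde{\mathcal M}(\theta)$ over the grid frequencies $0\ne\theta\in(-\frac\pi2,\frac\pi2]^2$. For large $\mu$, the computations in \cite{VBLG} gave $0.5$ for $p=0$ and $0.375$ for $p=1$. The numbers of smoothing steps are not stated there. We take $\nu_1+\nu_2=2$.

The local prolongations in \cite{VBLG} are $L_2$ projections onto the two halves of a coarse slab. If both factors of the projection formula use the same inner product, exact or discrete, this is the \emph{natural embedding}: $\R_1^Tv$ and $\R_2^Tv$ are the restrictions of $v$ to the halves. We treat this case first.

\begin{theorem}[Limit of the two-grid factor]\label{thm:limit}
Fix $N_x$ and $N$, with $N$ divisible by four. Let $\omega=\frac12$ and $\nu_1+\nu_2=2$, and use the natural embedding. Then, for both coarsening strategies,
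\[
\lim_{\mu\to\infty}\varrho_{\mathcal M}=\begin{cases}1/2,&p=0,\\1/4,&p\ge1.\end{cases}
\]
\end{theorem}

\begin{proof}
Put $E=I-Q$. On $\mathcal E(\theta)$, the operators $\mathcal M$ and $ES^2$ have the same eigenvalues. Split $\mathcal E(\theta)=V\oplus W$, where $V$ collects the harmonics with $\alpha_x=0$ and $W$ the others. Thus $V=\{0\}$ unless $\theta_x=0$. Both spaces are invariant by \eqref{eq:Q}, because $\hat R^f$ and $\hat P^f$ vanish at $\alpha_x=\pi$. There are finitely many $\theta$, so we may take the limit on each space separately.

\emph{The space $W$.} Here $S\to\frac12I$ by \eqref{eq:decay}. For full-coarsening with $\theta_x=0$ we have $Q=0$ on $W$, so the spectral radius tends to $\frac14$.

In the other cases $L/\mu\to(1-X)\M$, and $L_c/\mu$ tends to the invertible operator $2(1-X)\M$ or $(1-X^2)\M$, respectively. Hence $Q$ has a limit $Q_\infty$. It is singular, since it factors through the coarse functions. Its nonzero eigenvalues are those of $\lim L_c^{-1}\chi RLP$ on the coarse functions. In $\chi RLP$ only the shifts that preserve the coarse grid survive. The spatial factors then cancel, and for both strategies this limit is
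\[
\mathbf G=\tfrac12\M^{-1}(\R_1\M\R_1^T+\R_2\M\R_2^T).
\]
For $p=0$ we have $\mathbf G=1$. For $p\ge1$, the matrix $\mathbf G$ is self-adjoint with respect to $\M$. For real $v$, the number $2v^T\M v$ is the Lobatto rule for $\int_{-1}^1v^2$, and $2v^T\M\mathbf Gv$ is the composite rule on the two halves. By the Lobatto error formula \cite[25.4.32]{AS}, on an interval of length $d$ the rule exceeds $\int v^2$ by $\kappa\,d^{2p+1}$, where $\kappa\ge0$ depends only on $p$ and the coefficient of $\tau^p$ in $v$. So the composite rule is at most the single one, and the eigenvalues of $\mathbf G$ lie in $[0,1]$. Therefore $I-Q_\infty$ has spectral radius $1$, and that of $ES^2$ tends to $\frac14$.

\emph{The space $V$.} Here $X=1$ and $T^2=w:=e^{-2\ii\theta_t}\ne1$. The operators do not depend on $\mu$ and agree for the two strategies. We identify $u\in V$ with its values on one coarse slab, scaled to $[-1,1]$. It is a polynomial on each half, and the preceding coarse slab carries $wu$. We write $u(0)$ for the limit from the left.

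Summing \eqref{eq:KC} over the two halves shows that the restricted residual, tested with $q\in\mathbb P_p$, is
\begin{align}\label{eq:form}
u(1)\big(\bar q(1)-w\bar q(-1)\big)-\int_{-1}^1u\bar q'\,d\tau .
\end{align}
For a polynomial $u$, this is also the coarse operator tested with $q$. Since $w\ne1$, we conclude by first taking $q=1$ that $Qu$ is the unique $f\in\mathbb P_p$ with
\begin{align}\label{eq:radau}
f(1)=u(1),\qquad\int_{-1}^1(u-f)q'\,d\tau=0\quad\text{for all }q\in\mathbb P_p .
\end{align}
This is the Gauss--Radau projection familiar from DG time stepping \cite[Chapter 12]{Thomee}. In particular, $E$ is a projection, it annihilates $\mathbb P_p$, and its range consists of functions with $u(1)=0$.

By Lemma \ref{lem:inv}, $J=\K^{-1}\C$ replaces $u$ on each half by its end value. Thus $J^2=J$ and
\[
4S^2=(I+TJ)^2=I+(2T+w)J.
\]
Let $h$ be the indicator of the left half, so that $Th=1-h$. For $u$ in the range of $E$ we have $Ju=u(0)h$, and hence
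\[
4ES^2u=u+(w-2)\,u(0)\,Eh .
\]
This is a rank-one perturbation of the identity. Consequently, $4ES^2$ has the eigenvalue $1+(w-2)c$ with $c=(Eh)(0)$, and all its other eigenvalues are $0$ or $1$.

To find $c$, let $f=Qh$. By \eqref{eq:radau}, $f$ is real, $f(1)=0$ and $\int fq'=q(0)-q(-1)$. Taking $q=f$, and then $q=\ell_p$, the Legendre polynomial of degree $p$, we get
\[
-\tfrac12f(-1)^2=f(0)-f(-1),\qquad -f(-1)\ell_p(-1)=\ell_p(0)-\ell_p(-1).
\]
Since $\ell_p(-1)=\pm1$, it follows that
\[
c=1-f(0)=\tfrac12\big(1+(1-f(-1))^2\big)=\tfrac12\big(1+\ell_p(0)^2\big).
\]
As $c\ge\frac12$, we have $|1+(w-2)c|\le3c-1$, with equality for $\theta_t=\frac\pi2$. For $p=0$ we have $c=1$, so the largest spectral radius on the spaces $V$ is $\frac12$. For $p\ge1$ we have $|\ell_p(0)|\le\frac12$, so $3c-1\le\frac78$ and the spectral radius on $V$ is at most $\frac14$. Together with the limit $\frac14$ on $W$, this proves the theorem.
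\end{proof}

The value $\frac12$ agrees with the backward Euler result of \cite{GN14} for vanishing step size.

The projection formula in \cite{VBLG} can also be read as combining the diagonal mass matrix with exactly integrated mixed moments. This changes nothing for $p=0$. For $p=1$ it gives
\begin{align}\label{eq:mixed}
\R_1^T=\frac16\begin{pmatrix}5&1\\4&2\end{pmatrix},\qquad
\R_2^T=\frac16\begin{pmatrix}2&4\\1&5\end{pmatrix},
\end{align}
which keeps the mean on each half and divides the slope by three. This reading does not produce $0.375$ either.

\begin{proposition}\label{prop:mixed}
Let $p=1$ and replace the natural embedding in Theorem \ref{thm:limit} by \eqref{eq:mixed}. Then $\frac14\le\lim_{\mu\to\infty}\varrho_{\mathcal M}<\frac38$.
\end{proposition}

\begin{proof}
Now $\mathbf G$ has the eigenvalues $1$ and $\frac5{18}$, so the limit on $W$ is still $\frac14$. For $u\in V$, let $r_1=u(0)$ and $r_2=u(1)$, and let $s$ be the average of the two slopes. The coarse test functions $1$ and $\tau$ are prolongated to $1$ and $\frac13(\tau+\operatorname{sgn}\tau)$. For the coarse solution $r+3b(\tau-1)$ they give the equations
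\[
(1-w)r=(1-w)r_2,\qquad 6b-(1-w)r=\tfrac13\big((1+2w)r_2-3r_1+s\big).
\]
Hence $r=r_2$ and $18b=(4-w)r_2-3r_1+s$, and
\begin{align*}
E:\ &(r_1,r_2,s)\mapsto(r_1-r_2+4b,\ b,\ s-b),\\
4S^2:\ &(r_1,r_2,s)\mapsto\big((1+w)r_1+2wr_2,\ 2r_1+(1+w)r_2,\ s\big).
\end{align*}
On the line $r_1=r_2=s=0$ both operators are the identity. On the quotient by this line, $4ES^2$ is
\[
\frac1{18}\begin{pmatrix}2-2w&-2+6w-4w^2&4\\5-5w&4-3w-w^2&1\\-5+5w&-4+3w+w^2&17\end{pmatrix}.
\]
For $|w|=1$ and the norm $|r_1|+|r_2|+\frac23|s|$, this matrix has operator norm at most $\frac1{18}\max\{\frac{62}3,\frac{76}3,\frac{49}2\}<\frac32$. So $ES^2$ has spectral radius less than $\frac38$ on $V$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The two-grid symbols of \cite{VBLG} follow for both coarsening strategies from the aliasing identity \eqref{eq:alias}. When $N$ is divisible by four and $\mu\ge c_pN_x$, the optimal damping parameter $1/2$ and the smoothing factor $1/\sqrt2$ follow from a rank-one observation and the norm bound \eqref{eq:decay}.

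On a fixed grid with $N$ divisible by four, with two smoothing steps damped by $1/2$ and the natural embedding, the two-grid factor tends to $1/2$ for $p=0$ and to $1/4$ for every higher degree. Under these assumptions on the grid and the smoother, the value $0.375$ computed in \cite{VBLG} for $p=1$ is a strict upper bound for the limit with either reading of the prolongation. We have not identified the cause of this difference. The non-periodic and two-dimensional experiments of \cite{VBLG} are outside the scope of our analysis.

\end{document}
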